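# Sketching Khatri–Rao Products of Any Order in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the entrywise product of $q$ Gram matrices, each given by $n$ feature vectors of arbitrary dimension. Given $\lambda>0$ and an upper bound $s$ on the statistical dimension of $K$, we compute a matrix $Z$ with $\widetilde O(\epsilon^{-2}s)$ rows such that $Z^\top Z+\lambda I$ is a $(1\pm\epsilon)$ spectral approximation of $K+\lambda I$. The algorithm succeeds with high probability and takes $\widetilde O(\epsilon^{-2}(\mathrm{nnz}+ns))$ time, where $\mathrm{nnz}$ is the input size. Earlier tensor sketching and sampling algorithms lose polynomial factors in $q$. For dense inputs, a variant with constant success probability also removes $\epsilon^{-2}$ from the input term. As an application, the $\ell_1$ Laplace kernel and product Matérn kernels on $\mathbb R^d$ can be approximated in time $\widetilde O(\epsilon^{-2}(nd+ns))$, at any bandwidth. Our sketches depend on the data, and $\widetilde O$ hides logarithmic factors, including those in $q$ and $\mathrm{tr}(K)/\lambda$.

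## 1 Introduction

Many kernels are products of simpler ones. The polynomial kernel multiplies $q$ copies of one inner product. The Laplace kernel $e^{-\|x-y\|_1}$ and the separable covariances of Gaussian process regression have one factor for each coordinate. Writing down such a kernel matrix entry by entry, for $n$ points in $\mathbb R^d$, takes $n^2d$ time. When $d=\mathrm{poly}(n)$, we would like to pay only for reading the input and writing the output.

Song, Woodruff, Yu and Zhang [17] took a step in this direction. They approximate the polynomial kernel in time $\widetilde O(nd+\epsilon^{-2}n^2q^2)$, so the degree no longer multiplies the input size. However, their method needs all $q$ factors to be identical, and the degree still multiplies the second term.

We show that both restrictions can be removed, provided the sketch may look at the data and may depend logarithmically on the regularization. The factors can be different, sparse and of any dimension. Large dimension matters even for scalar coordinates, since a single factor $e^{-|x-y|}$ has rank $n$ on $n$ distinct points.

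## 2 Main Problem

The input consists of matrices $X_\ell\in\mathbb R^{d_\ell\times n}$ and integers $q_\ell\ge1$, for $\ell\in[p]$. Put
$$q=\sum_\ell q_\ell,\qquad d=\sum_\ell d_\ell,\qquad \mathrm{nnz}=\sum_\ell \mathrm{nnz}(X_\ell).$$
Let $A$ be the matrix whose $i$-th column is $\bigotimes_\ell (X_\ell e_i)^{\otimes q_\ell}$, and let $K=A^\top A$. Thus
$$K_{ij}=\prod_{\ell=1}^p\langle X_\ell e_i,X_\ell e_j\rangle^{q_\ell}.$$
For $p=1$ this is the polynomial kernel. When every $q_\ell=1$, the matrix $A$ is a general Khatri–Rao product. The statistical dimension is $s_\lambda(K)=\mathrm{tr}[K(K+\lambda I)^{-1}]$.

**Goal:** given $\lambda>0$ and $s\ge\max\{1,s_\lambda(K)\}$, find a matrix $Z$ with few rows such that
$$(1-\epsilon)(K+\lambda I)\preceq Z^\top Z+\lambda I\preceq(1+\epsilon)(K+\lambda I).$$
We write this as $Z^\top Z\approx_{\epsilon,\lambda}K$.

The notation $\widetilde O$ hides polylogarithmic factors in $n,d,q,1/\epsilon,1/\delta$ and $2+\mathrm{tr}(K)/\lambda$, where $\delta$ is the failure probability. Real arithmetic, rounding, elementary functions, and uniform, exponential or binomial samples have unit cost.

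## 3 Prior Works

TensorSketch [16, 4] needs a dimension exponential in $q$. The following bounds are polynomial in $q$.

| Work | Factors | Time |
|---|---|---|
| Ahle et al. [1] | stated for $p=1$ | $\widetilde O(q^5\epsilon^{-2}(\mathrm{nnz}+ns))$ |
| Song et al. [17], $\lambda=0$ | $p=1$ | $\widetilde O(nd+\epsilon^{-2}n^2q^2)$ |
| Woodruff and Zandieh [19] | all $q_\ell=1$ | $\widetilde O(\mathrm{nnz}+\mathrm{poly}(q/\epsilon)\,ns^2)$ |
| Bharadwaj et al. [8], $\lambda=0$ | all $q_\ell=1$ | $\widetilde O(n^2d+\epsilon^{-2}qn^3)$ |
| **Theorem 1** | arbitrary | $\widetilde O(\epsilon^{-2}(\mathrm{nnz}+ns))$ |
| **Theorem 2** | all $q_\ell=1$ | $\widetilde O(nd+\epsilon^{-2}ns)$ |

Recursive Nyström sampling [15] applies to every kernel, but it uses $\widetilde O(ns)$ kernel evaluations, each of which reads all the factors. Recent bounds for Khatri–Rao sketches [7] and tensor train sketches [9] still depend exponentially and polynomially on the order, respectively.

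For the $\ell_1$ Laplace kernel, the guarantees for random Fourier features [3] and random binning [13] use about $n/\lambda$ repetitions, which can far exceed $s$. Erdélyi, Musco and Musco [11] reach the statistical dimension for Gaussian and Cauchy kernels on the line.

Several of our ingredients are borrowed. The base sketches and their analysis follow [1], with the stable rank guarantee of [10]. We use ball carving with random radii [14, 6] and color coding [2]. Expanding a kernel around local centers goes back to the fast Gauss transform [12]. Our sequential tests are inspired by quantum threshold measurements, as in [5].

## 4 Our Result

We first recall the algorithm of [1]. It places the $q$ factors at the leaves of a binary tree and sketches a tensor product at each internal node. Every node must be wide enough to carry the whole subspace, and accurate enough for $q$ errors to remain small. The algorithm of [17] evaluates only one node per level, which is possible because all of its leaves agree.

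Our algorithm changes the representation before it sketches. Fix a *center* $c=c_1\otimes\dots\otimes c_q$ with unit factors. Split each factor of a unit product vector as $x_j=\alpha_jc_j+u_j$ with $u_j\perp c_j$. Expanding $\bigotimes_j x_j$ grades it by *degree*, the number of $u_j$ that appear. If $\sum_j\|u_j\|^2$ is polylogarithmic, then only polylogarithmic degrees matter. Color coding then replaces the $q$ factors by polylogarithmically many.

The difficulty is that the data need many centers. Partitioning the *points* among the centers fails, because it destroys cancellations between nearby points in different parts.

We partition the *feature space* instead. For each center we define operators $F,G$ with $F^2+G^2=I$, which softly test whether the degree around that center is below a random threshold. Applying the tests in sequence is an exact isometry, so it preserves every cancellation. A test acts almost trivially on a point far from its threshold. It turns a point near its threshold into a short sum of product vectors. The second event is rare enough that all $n$ columns together produce only $O(n)$ product vectors, each close to its own center. This localization (Proposition B.1) is the main new step.

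**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $\lambda>0$ and $s\ge\max\{1,s_\lambda(K)\}$. There is a data-dependent algorithm that, with probability at least $1-\delta$, computes a matrix $Z$ with $\widetilde O(\epsilon^{-2}s)$ rows and $Z^\top Z\approx_{\epsilon,\lambda}K$ in time*
$$\widetilde O\big(\epsilon^{-2}(\mathrm{nnz}+ns)\big).$$

The term $nd$ in [17] is not multiplied by a power of $1/\epsilon$. We can keep this feature by using a tree that sketches only the interaction between two children. Its nodes become geometrically narrower toward the leaves.

**Theorem 2.** *In the same setting, suppose every $q_\ell=1$. With probability at least $9/10$, such a matrix $Z$ can be computed in time*
$$\widetilde O(nd+\epsilon^{-2}ns).$$

Up to logarithms, this is the size of the dense input plus the size of the output. Some $\Omega(s)$ rows are necessary in the worst case, as $K=I$, $\lambda=1$ and $\epsilon<1/2$ show.

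If $K\succeq\lambda I$, both theorems with $s=n$ give the unregularized guarantee $(1-2\epsilon)K\preceq Z^\top Z\preceq(1+2\epsilon)K$. Unlike the sketches of [1, 17], ours are not oblivious and do not give this guarantee for singular $K$. The powers of the logarithms are large, and we have not optimized them. All proofs are in the appendices.

## 5 Applications

**Classify product kernels.** The Taylor coefficients used in [17] classify dot product kernels. For product kernels, the relevant property is the sparsity of each factor.

**Definition 3.** *A positive semidefinite kernel $\kappa$ with $\kappa(x,x)\le1$ is* $b$-sparse *if, for any $n$ inputs and $\eta\in(0,1/2)$, one can compute in time $nb\cdot\mathrm{polylog}(n/\eta)$ sparse vectors whose Gram matrix is entrywise within $\eta$ of the kernel matrix.*

**Theorem 4.** *Let $K_{ij}=\prod_{\ell=1}^d\kappa_\ell(x_{i\ell},x_{j\ell})$, where the $\kappa_\ell$ are $b$-sparse with uniform constants and $b\ge1$. Let $\lambda>0$ and $s\ge\max\{1,s_\lambda(K)\}$. With probability at least $1-\delta$, one can compute $Z$ with $\widetilde O(\epsilon^{-2}s)$ rows and $Z^\top Z\approx_{\epsilon,\lambda}K$ in time $\widetilde O(\epsilon^{-2}(ndb+ns))$. Here $\widetilde O$ also hides logarithms of $b$ and $2+1/\lambda$.*

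**Approximate Laplace and Matérn kernels.** The standard kernels on the line have $b=1$.

**Lemma 5.** *The following kernels on $\mathbb R$ are $1$-sparse, uniformly over the bandwidth.*

1. *The kernels $e^{-|x-y|}$ and $e^{-(x-y)^2}$.*
2. *Any fixed kernel $\mathbb E\,e^{-T(x-y)^2}$ with $T>0$ and $\mathbb E[T^a+T^{-a}]<\infty$ for some $a>0$, given a quadrature table that depends only on the kernel and $\eta$.*

The second class contains the Matérn, rational quadratic and $e^{-|x-y|^\alpha}$ kernels ($0<\alpha<2$). For these, $T$ is inverse gamma, gamma and positive stable, respectively. Products of these kernels, including $e^{-\|x-y\|_1}$, can therefore be approximated in time $\widetilde O(\epsilon^{-2}(nd+ns))$, with no assumption on the radius of the data.

**Kernel linear systems and ridge regression.** Let $\omega$ be any exponent for which matrix multiplication takes $O(n^\omega)$ time.

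**Theorem 6.** *In the setting of Theorem 1 or 4, let $x^*=(K+\lambda I)^{-1}y$. With probability at least $1-\delta$, one can compute $\widehat x$ with $\|\widehat x-x^*\|_{K+\lambda I}\le\epsilon\|x^*\|_{K+\lambda I}$ in the time stated there plus $\widetilde O(\min\{n,\epsilon^{-2}s\}^\omega)$.*

## A Base Sketches

By rescaling, it suffices to obtain error $O(\epsilon)$ and failure probability $O(\delta)$, with $\epsilon$ below a small constant. We assume $s\le n$. We delete the zero columns of $A$ and the zero rows of each $X_\ell$, so that $np\le\mathrm{nnz}$ and $d\le\mathrm{nnz}$. For a large constant $C$, set
$$\Lambda=\Big\lceil C\log\frac{ndq\,(2+\mathrm{tr}(K)/\lambda)}{\epsilon\delta}\Big\rceil,\qquad W=(K+\lambda I)^{-1/2}.$$

**Fact A.1** (matrix Bernstein [18]). *Let $B_j$ be independent mean-zero matrices with at most $N$ rows and columns, and with $\|B_j\|\le b$. Let $\sigma^2=\max\{\|\sum\mathbb E B_jB_j^\top\|,\|\sum\mathbb E B_j^\top B_j\|\}$. With probability $1-\delta$,*
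$$\Big\|\sum_j B_j\Big\|=O\big(\sigma\sqrt{\log(2N/\delta)}+b\log(2N/\delta)\big).$$

Applying this to the centered versions of $B\cdot\mathbf 1[\|B\|\le b]$ gives the following.

**Fact A.2.** *Let $B\succeq0$ be a random $n\times n$ matrix with $\|\mathbb EB\|\le2$. Suppose that $\|B\|\le b'$ always, and that $\|B\|\le b$ except with probability $\beta$, where $b\ge1$. The average of $R=O(b\epsilon^{-2}\log(2n/\delta))$ independent copies is within $\epsilon+\beta b'$ of $\mathbb EB$, except with probability $\delta+R\beta$.*

For $r\ge1$, put $\nu_r(U)=\|U\|^2+\|U\|_F^2/r$.

**Definition A.3.** *A random real matrix $S$ is* $(r,\epsilon,\delta)$-stable *if $\mathbb ES^\top S=I$ and the following holds. For an identity factor of any size and every fixed $U$ with at most $n$ columns, with probability $1-\delta$,*
$$\|U^\top((S^\top S-I)\otimes I)U\|\le\epsilon\,\nu_r(U).$$

**Lemma A.4.** *Tensoring with an identity preserves stability. If $6t\epsilon\le1$, a product of $t$ independent $(r,\epsilon,\delta)$-stable matrices is $(r,2t\epsilon,2t\delta)$-stable.*

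*Proof.* The first claim is immediate. Apply stability both to $U$ and to its vectorization. The latter shows that one step multiplies $\|U\|_F^2$ by at most $1+2\epsilon$. Hence one step multiplies $\nu_r$ by at most $1+3\epsilon$. The errors sum to at most $t\epsilon(1+3\epsilon)^t\nu_r(U)\le2t\epsilon\,\nu_r(U)$. ∎

**Lemma A.5.** *For $r\ge1$ and $\epsilon\le1$, there are $(r,\epsilon,\delta)$-stable matrices of the following kinds, with $m=r\epsilon^{-2}L$ rows, where $L=\mathrm{polylog}(2abnr/(\epsilon\delta))$.*

1. *A TensorSRHT on $\mathbb R^a\otimes\mathbb R^b$. It has $\|S\|^2\le ab$ and is applied to $x\otimes y$ in time $O((a+b)L+m)$.*
2. *A stack of CountSketches on $\mathbb R^a$ (take $b=1$). It has $\|S\|^2\le a$ and is applied to $x$ in time $O(\epsilon^{-2}L\,\mathrm{nnz}(x)+m)$.*

*Proof.* Scale $U$ so that $\nu_r(U)=1$. Both constructions have unit columns and satisfy $\mathbb ES^\top S=I$.

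(1) Pad $a$ and $b$ to powers of two. The sketch samples $m$ rows of $H_aD_1\otimes H_bD_2$ independently and divides by $\sqrt m$. Here $H_a,H_b$ are $\pm1$ Hadamard matrices and $D_1,D_2$ are random diagonal sign matrices.

Each block row $V$ of $(H_aD_1\otimes H_bD_2\otimes I)U$ is bilinear in the signs. Two applications of Khintchine's inequality give $(\mathbb E\|V\|_F^t)^{1/t}=O(t)\|U\|_F$ for $t\ge2$. So with probability $1-\delta/2$, every block has $\|V\|_F^2=O(r\log^2(2ab/\delta))$. The average of $V^\top V$ over all blocks is $U^\top U$. Now apply Fact A.2 to the sampled blocks.

(2) A single CountSketch with $\lceil r\rceil$ rows maps $U$ to $\sum_j\sigma_je_{h(j)}\otimes U_j$. Here the $U_j$ are the block rows of $U$, the $\sigma_j$ are random signs, and $h$ is a random hash function. We may restrict the identity factor to the span of the columns of the $U_j$, which has dimension at most $an$.

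The summands are independent and have norm at most $1$. The two variances in Fact A.1 are at most $\|U\|^2\le1$ and $\|U\|_F^2/r\le1$. The sum therefore has norm $O(\log(2anr/\beta))$ except with probability $\beta$. Take $\beta=(\epsilon\delta/(2anr))^{C}$, stack $R$ copies scaled by $R^{-1/2}$, and apply Fact A.2 with $b'=a$. ∎

## B Localization

Index the $q$ tensor factors by *slots* $j\in[q]$, with $q_\ell$ slots belonging to $X_\ell$. Let $d(j)$ be the dimension of slot $j$, and define
$$\mathcal F=\bigotimes_{j\in[q]}(\mathbb R\oplus\mathbb R^{d(j)})=\bigoplus_{T\subseteq[q]}\mathcal F_T.$$
Here $\mathcal F_T$ uses the second summand in exactly the slots of $T$, and it has *degree* $|T|$. A tensor is *symmetric* if it is unchanged by permuting slots that belong to the same $X_\ell$.

A *term* is a complex vector $e_t\otimes\bigotimes_\ell(\alpha_\ell,u_\ell)^{\otimes q_\ell}$ in $\mathbb C^M\otimes\mathcal F$. Its *size* is $p+\sum_\ell\mathrm{nnz}(u_\ell)$. We use the parameters
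$$J=4\Lambda^2,\quad Q=2J+1,\quad \Delta=20\Lambda^2,\quad \rho_0=8Q\Delta\Lambda,\quad k=(4\rho_0)^2,$$
all of which are $\widetilde O(1)$.

**Proposition B.1.** *With probability $1-\delta$, in time $\widetilde O(\mathrm{nnz}+\epsilon^{-2}ns)$, we can compute a description of a matrix $Y$ with $n$ columns in $\mathbb C^M\otimes\mathcal F$, where $M\le n$ and $M=\widetilde O(\epsilon^{-2}s)$, such that:*

1. *The columns of $Y$ are explicit linear combinations of terms. In total there are $O(n)$ terms, of total size $O(\mathrm{nnz})$.*
2. *We have $YW=U+E$ with $\|E\|_F^2\le\epsilon^2\delta$. The columns of $U$ are real, symmetric and of degree at most $k$, and*
$$\|U^\top U-WKW\|=O(\epsilon),\qquad\|U\|^2\le2,\qquad\|U\|_F^2\le8s.$$

### B.1 Distance and degree

A *point* is a tuple $x=(x_j)_{j\in[q]}$ of complex unit vectors that agree on slots of the same factor. Put $\phi(x)=\bigotimes_jx_j$. Column $i$ of $A$ is $\sqrt{w_i}\,\phi(x^{(i)})$ for a real point $x^{(i)}$, where $w_i=K_{ii}$. Define
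$$D(x,y)^2=\sum_j\big(1-|\langle x_j,y_j\rangle|^2\big)=\tfrac12\sum_j\|x_jx_j^*-y_jy_j^*\|_F^2.$$
Then $D$ satisfies the triangle inequality, and $|\langle\phi(x),\phi(y)\rangle|\le e^{-D(x,y)^2/2}$.

For a real point $c$, let $N_c$ be the sum over $j$ of the projections $I-c_jc_j^\top$ acting on slot $j$. Its eigenvalues are the degrees around $c$.

**Lemma B.2.** *Let $x$ be any point.*

1. *The component of $\phi(x)$ on eigenvalues $N$ of $N_c$ with $|\sqrt N-D(x,c)|\ge t$ has norm at most $2e^{-t^2/2}$.*
2. *For real $\theta$, we have $e^{\mathrm i\theta N_c}\phi(x)=\phi(x')$, where $x'_j\in\mathrm{span}(x_j,c_j)$, $D(x',c)=D(x,c)$ and $D(x,x')\le|\theta|D(x,c)$.*

*Proof.* Write $x_j=\alpha_jc_j+u_j$ with $u_j\perp c_j$. Put $z_j=\|u_j\|^2$ and $\mu=\sum z_j=D(x,c)^2$.

(1) The squared norms of the eigencomponents form the law of a sum $N$ of independent Bernoulli$(z_j)$ variables. Hence $\mathbb E\zeta^N\le e^{\mu(\zeta-1)}$ for $\zeta>0$. Use Markov's inequality with $\zeta=\sqrt{a/\mu}$, together with $\log\zeta\ge1-1/\zeta$. This bounds $\Pr[N\ge a]$ for $a\ge\mu$, and $\Pr[N\le a]$ for $a\le\mu$, by $e^{-(\sqrt a-\sqrt\mu)^2}$. The cases $a\mu=0$ follow by taking limits.

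(2) We have $x'_j=\alpha_jc_j+e^{\mathrm i\theta}u_j$, and
$$1-|\langle x_j,x'_j\rangle|^2=2z_j(1-z_j)(1-\cos\theta)\le z_j\theta^2.\qquad∎$$

On the data, $D$ is the Euclidean distance between the vectors $\bigoplus_\ell\sqrt{q_\ell/2}\;x_\ell\otimes x_\ell$, where $x_\ell$ is the common value on the slots of $X_\ell$. Sketch each $x_\ell\otimes x_\ell$ by two CountSketch stacks and a TensorSRHT, and sketch the concatenation by another stack, all with $r=1$.

By Lemmas A.4 and A.5 and a union bound, $\widetilde O(\mathrm{nnz})$ time gives vectors of dimension $\widetilde O(1)$ whose distances satisfy
$$\widehat D=(1\pm\gamma)D,\qquad\gamma=\Delta/(50\rho_0),$$
except with probability $\delta/2$. We condition on this event.

### B.2 Discarding light points

**Lemma B.3.** *Except with probability $(n+1)e^{-\Lambda}$, in time $\widetilde O(\epsilon^{-2}ns)$ we can find a set $\mathcal N$ of $\widetilde O(\epsilon^{-2}s)$ data points with the following property. Let $A'$ keep the columns of $A$ within $\widehat D$-distance $4\Lambda^2$ of $\mathcal N$, and set the others to zero. Then $\|(A-A')W\|^2\le2\epsilon^2$ and $\|A'W\|_F^2\le8s$.*

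*Proof.* Let $\tau=\epsilon^2\lambda$. Let $\bar w_i$ be the total weight $w$ of the data points within $D$-distance $\Lambda$ of $x^{(i)}$. We have $2\sqrt{w_iw_{i'}}|v_iv_{i'}|\le w_{i'}v_i^2+w_iv_{i'}^2$ and $\mathrm{tr}(K)e^{-\Lambda^2/2}\le\tau$. Therefore
$$K\preceq\mathrm{diag}(\bar w_i+\tau),\qquad\text{and hence}\qquad\sum_i\frac{w_i}{\bar w_i+2\lambda}\le s.\tag{1}$$
Call $i$ *light* if $\bar w_i<\lambda$. By (1), the light points have total weight at most $3\lambda s$.

Sample each $i$ independently with probability $\min\{1,\Lambda w_i/\tau\}$. Except with the stated probability, two events hold. Every point with $\bar w_i\ge\tau$ has a sample within distance $\Lambda$, and at most $6\Lambda s/\epsilon^2$ light points are sampled. Greedily choose a maximal subset $\mathcal N$ of the sample with pairwise $\widehat D>3\Lambda^2$. Finding $\mathcal N$ and $A'$ takes $\widetilde O(n(1+|\mathcal N|))$ time.

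Consider a member of $\mathcal N$ that is not light, and let $B_t$ be its $D$-ball of radius $t\Lambda$. Since $w(B_1)\ge\lambda$ and $\mathrm{tr}(K)<2^\Lambda\lambda$, some $t\le\Lambda$ has $w(B_{t+1})\le2w(B_t)$. The points of $B_t$ then contribute at least
$$\frac{w(B_t)}{2w(B_t)+2\lambda}\ge\frac14$$
to the sum in (1). These balls are disjoint for different members of $\mathcal N$. Thus $|\mathcal N|\le4s+6\Lambda s/\epsilon^2$.

Every discarded point has $\bar w_i<\tau$. So (1) gives $\|A-A'\|^2\le2\tau$ and $\|A-A'\|_F^2\le3\lambda s$. Both claims follow, because $\|W\|^2\le1/\lambda$ and $\|AW\|_F^2\le s$. ∎

### B.3 A soft test

Define
$$\vartheta(y)=\tfrac\pi4\big(1+\tanh(\Lambda\sin y)\big),\qquad f=\cos\vartheta,\qquad g=\sin\vartheta.$$
On $[-\pi/2,-\pi/6]$, the pair $(f,g)$ is within $2e^{-\Lambda}$ of $(1,0)$. On $[\pi/6,\pi/2]$, it is within $2e^{-\Lambda}$ of $(0,1)$.

In the strip $|\mathrm{Im}\,y|\le1/(2\Lambda)$ we have $|\mathrm{Im}(\Lambda\sin y)|\le\pi/4$. There $|\tanh(\Lambda\sin y)|\le1$, so $|f|,|g|\le2$. The $t$-th Fourier coefficients of $f$ and $g$ are therefore at most $2e^{-|t|/(2\Lambda)}$ in modulus.

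It follows that the trigonometric interpolants of $f$ and $g$ at $Q$ equally spaced nodes have uniform error at most $16\Lambda e^{-2\Lambda}\le e^{-\Lambda}$. These interpolants have degree $J$. Their coefficients are discrete Fourier averages, so they have modulus at most $1$.

For a center $c$ and a radius $\rho\in[\rho_0,2\rho_0]$, put $y(N)=(N-\rho^2)/(2\rho\Delta)$. Let $\bar y$ be $y$ clipped to $[-\pi/2,\pi/2]$, and define
$$F=f(\bar y(N_c)),\qquad G=g(\bar y(N_c)).$$
These are real self-adjoint operators with $F^2+G^2=I$.

**Lemma B.4.** *For every point $x$, the following hold up to errors of norm $O(e^{-\Lambda})$.*

1. *If $D(x,c)\le\rho-0.8\Delta$, then $F\phi(x)=\phi(x)$ and $G\phi(x)=0$.*
2. *If $D(x,c)\ge\rho+0.8\Delta$, then $F\phi(x)=0$ and $G\phi(x)=\phi(x)$.*
3. *If $|D(x,c)-\rho|\le1.2\Delta$, then each of $F\phi(x)$ and $G\phi(x)$ is an explicit combination of $Q$ vectors $\phi(x')$, with coefficients of modulus at most $1$. Each $x'$ arises from Lemma B.2(2) and has $D(x,x')\le1$.*

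*Proof.* By Lemma B.2(1), we may ignore eigenvalues with $|\sqrt N-D(x,c)|\ge0.2\Delta$, since all the functions applied to $N_c$ are bounded by $2$. Write $\sqrt N=\rho+\xi\Delta$. Then $y(N)=\xi+\xi^2\Delta/(2\rho)$, and $y$ increases with $N$.

In the first case $\xi\le-0.6$, so $\bar y\le-\pi/6$. In the second case $\xi\ge0.6$, so $\bar y\ge\pi/6$.

In the third case $|\xi|\le1.4$, so $\bar y=y$. Replace $f$ and $g$ by their interpolants. Each resulting operator $e^{\mathrm i t\,y(N_c)}$ is a scalar phase times $e^{\mathrm i\theta N_c}$, with $|\theta|\le J/(2\rho\Delta)$. Since $D(x,c)\le2\rho$, Lemma B.2(2) gives $D(x,x')\le J/\Delta\le1$. ∎

### B.4 Choosing the tests

Let $n_i=\sum_\ell\mathrm{nnz}(X_\ell e_i)$. Initially, all points kept by Lemma B.3 are *active*. While an active point remains, run the next round $t=1,2,\dots$ as follows.

Let $c^{(t)}$ be an active point with the smallest $n_i$. Let $\rho_t$ be $\rho_0$ plus an independent exponential variable of mean $8Q\Delta$. Classify each active point by its $\widehat D$-distance to $c^{(t)}$:

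- It is *inside* if the distance is at most $\rho_t-\Delta$. It then becomes inactive.
- It is *outside* if the distance is at least $\rho_t+\Delta$.
- Otherwise it is on the *boundary*.

The center is always inside. Distinct centers are more than $\rho_0-\Delta>8\Lambda^2$ apart, so no two are within $4\Lambda^2$ of the same member of $\mathcal N$. The number of rounds is therefore $M\le|\mathcal N|$, and the procedure takes $\widetilde O(\epsilon^{-2}ns)$ time.

Let $b_i$ be the number of rounds in which point $i$ is on the boundary. Condition on the past, and on $i$ being active and not outside in the current round. By memorylessness, $i$ is on the boundary with probability at most $2\Delta/(8Q\Delta)=1/(4Q)$. Otherwise it becomes inactive. Hence
$$\Pr[b_i\ge b]\le(4Q)^{-b},\qquad\mathbb E(2Q)^{b_i}\le2.$$

With probability at least $3/4-ne^{-\Lambda}\ge1/2$, every radius is at most $2\rho_0$ and
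$$\sum_i(2Q)^{b_i}\Big(\frac{n_i}{\mathrm{nnz}}+\frac1n\Big)\le16.\tag{2}$$
Repeat the procedure until this happens, making at most $\Lambda$ attempts. By (2), we then have $Q^{b_i}\le16n$ and $b_i\le\Lambda$.

### B.5 Proof of Proposition B.1

Let $F_t,G_t$ be the operators for $(c^{(t)},\rho_t)$. Define
$$V\psi=\Big(\bigoplus_{t=1}^MF_tG_{t-1}\cdots G_1\psi\Big)\oplus G_M\cdots G_1\psi.$$
Each map $\psi\mapsto(F_t\psi,G_t\psi)$ is an isometry, so $V$ is an isometry. The tests need not commute.

**Simulation.** For each kept point $i$, maintain a list of weighted product vectors, starting with $\phi(x^{(i)})$. In round $t$, do the following.

- If $i$ is outside, keep the list and output nothing.
- If $i$ is inside, output the list to block $t$ and empty it.
- If $i$ is on the boundary, expand each member by Lemma B.4(3). Output the $F_t$ part to block $t$ and keep the $G_t$ part.

Every member of the list stays within distance $b_i\le\Lambda\le0.1\Delta$ of $x^{(i)}$. Replacing $\widehat D$ by $D$ moves the classification thresholds by at most $0.1\Delta$. The corresponding case of Lemma B.4 therefore applies to every member.

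The list has at most $16n$ members, with coefficients of modulus at most $1$. Each round thus introduces error $O(ne^{-\Lambda})$. Later isometries do not amplify this error, and the list is empty at the end. So the output is within $O(n^2e^{-\Lambda})$ of $V\phi(x^{(i)})$.

**Size.** Point $i$ outputs at most $Q+\dots+Q^{b_i}+Q^{b_i}\le3Q^{b_i}$ product vectors. In block $t$, apply to each slot the isometry
$$x\mapsto\big(c_j^\top x,\;x-(c_j^\top x)c_j\big),\qquad c=c^{(t)}.$$
The outputs become terms, and the eigenvalue of $N_c$ becomes the degree in $\mathcal F$. Let column $i$ of $Y$ be $\sqrt{w_i}$ times the result, and let discarded columns be zero.

Each term is built from $x^{(i)}$ and at most $b_i+1$ centers. These centers were chosen while $i$ was active, so each has at most $n_i$ nonzeros. The term therefore has size $O(2^{b_i}n_i)$. Now (2) gives claim 1 and the running time.

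**Accuracy.** Every vector output to block $t$ is within distance $3\rho_0$ of $c^{(t)}$. By Lemma B.2(1), its part of degree above $k$ has norm at most $e^{-\Lambda}$.

Express $V$ in the new coordinates. Let $P$ remove the last block and all degrees above $k$, and set $U=PVA'W$. The bounds above give
$$\|YW-U\|_F+\|(I-P)VA'W\|_F=O(n^2e^{-\Lambda})\sqrt{\mathrm{tr}(K)/\lambda}\le\epsilon\sqrt\delta.$$
Since $V$ is an isometry and $\|AW\|\le1$, the bounds on $U$ follow from Lemma B.3. All the operators defining $U$ are real and respect permutations of slots of the same factor, so $U$ is real and symmetric. ∎

**Lemma B.5.** *Let $\Pi$ be a random real matrix, drawn after $Y$ is fixed, with $\mathbb E\Pi^\top\Pi\preceq2I$. Put $Z=\mathrm{Re}(\Pi Y)$. Outside an event of probability $\delta$, the bound*
$$\|U^\top\Pi^\top\Pi U-U^\top U\|=O(\epsilon)\tag{3}$$
*implies $Z^\top Z\approx_{O(\epsilon),\lambda}K$.*

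*Proof.* We have $ZW=\Pi U+\mathrm{Re}(\Pi E)$. By Markov's inequality, $\|\Pi E\|_F^2\le2\epsilon^2$ with probability $1-\delta$. Then (3) and Proposition B.1 give $\|W(Z^\top Z-K)W\|=O(\epsilon)$. ∎

## C Proof of Theorem 1

We construct an unbiased sketch whose norm on $U$ is bounded, and then average copies of it.

**Coloring.** Give each slot an independent uniform color in $[k^2]$. Let $q_{a\ell}$ count the slots of $X_\ell$ with color $a$. The algorithm samples only these counts, using binomial variables.

Define a map $\Gamma_a$ from the slots of color $a$ to $\mathbb R\oplus\mathbb R^d$. It keeps degree $0$ and discards degrees at least $2$. In degree $1$, it replaces the $q_{a\ell}$ blocks belonging to $X_\ell$ by their sum divided by $\sqrt{q_{a\ell}}$. On a term, it returns
$$\Big(\prod_\ell\alpha_\ell^{q_{a\ell}},\ \bigoplus_{\ell:\,q_{a\ell}>0}\sqrt{q_{a\ell}}\;\alpha_\ell^{q_{a\ell}-1}\prod_{\ell'\ne\ell}\alpha_{\ell'}^{q_{a\ell'}}\;u_\ell\Big).$$
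Repeated squaring, with prefix and suffix products, computes this in time nearly linear in the size of the term.

The map $\Gamma=I_M\otimes\bigotimes_a\Gamma_a$ is a contraction. For a symmetric tensor $\psi$, the blocks being merged are equal. Therefore
$$\|\Gamma\psi\|^2=\sum_{T\text{ has distinct colors}}\|\psi_T\|^2.$$

**Removing the bias.** A set of $t\le k$ slots has distinct colors with probability $\pi_t=\prod_{a=0}^{t-1}(1-a/k^2)\ge1/2$. Let $\Omega$ multiply degree $t$ by $\pi_{t\bmod(k+1)}^{-1/2}$. Then $\|\Omega\|^2\le2$. Since $U$ is symmetric and has degree at most $k$,
$$\mathbb E\,(\Gamma\Omega U)^\top(\Gamma\Omega U)=U^\top U.$$
The multiplier has period $k+1$ in the degree. By the discrete Fourier transform, $\Omega$ is a combination of $k+1$ operators, each of which multiplies every $u_\ell$ by the same root of unity. So $\Omega$ maps one term to $k+1$ terms.

**Sketching.** After $\Gamma$, only $k^2+1$ tensor factors remain, including $\mathbb R^M$. Apply a CountSketch stack to each, and merge the results with $k^2$ TensorSRHTs. Choose each of these maps with $r=s$ and accuracy $1/(18k^2)$.

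By Lemmas A.4 and A.5, we can make their product $S$ be $(s,1/3,\beta)$-stable for $\beta=e^{-k^3}$. It has $\widetilde O(s)$ rows, and it always satisfies $\|S\|^2\le e^{O(k^2\Lambda)}$.

Let $\Pi_0=S\Gamma\Omega$ and $B=(\Pi_0U)^\top\Pi_0U$. Then $\mathbb EB=U^\top U$ and $\mathbb E\Pi_0^\top\Pi_0\preceq2I$. Since $\nu_s(\Gamma\Omega U)\le20$, we have $\|B\|=O(1)$ except with probability $\beta$.

Let $\Pi$ stack $R=O(\epsilon^{-2}\Lambda)$ independent copies of $\Pi_0$, scaled by $R^{-1/2}$. We have $\beta e^{O(k^2\Lambda)}\le\epsilon$ and $R\beta\le\delta$. Fact A.2 gives (3), and Lemma B.5 gives the approximation.

Each copy takes $\widetilde O(z+s)$ time on a term of size $z$. By Proposition B.1, the total time is $\widetilde O(\epsilon^{-2}(\mathrm{nnz}+ns))$. ∎

## D Proof of Theorem 2

Take $\delta$ to be a small constant. Put $\epsilon_*=\epsilon/\Lambda$ and $\mu_h=800\Lambda k^2s\,2^{-h}$. Let $H$ be the least integer with $\mu_H\le\epsilon_*$. Then $H<\Lambda$ and $2^H=\widetilde O(s/\epsilon)$. For $h<H$, set
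$$r_h=\max\{1,\mu_h\},\qquad\epsilon_h=\epsilon_*/\min\{1,\mu_h\}\le1.$$

**The tree.** Assign the slots independently and uniformly to the leaves of a complete binary tree of depth $H$. Each node $a$ holds a vector $(\alpha,v)\in\mathbb R\oplus\mathcal E_a$. A leaf keeps the degree $0$ and degree $1$ parts of its slots. A node $a$ at depth $h<H$ applies the linear map
$$(\alpha,v)\otimes(\alpha',v')\mapsto\big(\alpha\alpha';\ \alpha'v,\ \alpha v',\ S_a(v\otimes v')\big).$$
The $S_a$ are independent $(r_h,\epsilon_h/(6k),\beta)$-stable TensorSRHTs, with $\beta=e^{-2k\Lambda}$. Finally, apply an $(s,\epsilon,\beta)$-stable TensorSRHT to $\mathbb R^M\otimes(\mathbb R\oplus\mathcal E_{\rm root})$. The resulting map $\Pi$ satisfies $\mathbb E\Pi^\top\Pi\preceq I$.

**Time.** A sketch at depth $h$ has $\widetilde O(r_h/\epsilon_h^2)=\widetilde O(\mu_h/\epsilon^2)$ rows. The $2^h$ sketches at that depth have $\widetilde O(s/\epsilon^2)$ rows together. Hence the dimensions of the spaces $\mathcal E_a$ at any one depth sum to at most $d+\widetilde O(s/\epsilon^2)$. Each of the $O(n)$ terms therefore takes $\widetilde O(d+s/\epsilon^2)$ time.

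**The mass that is sketched.** Let $U_h$ be the image of $U$ after depths $H,\dots,h$ have been processed. Call a node *excited* in a direct summand if that summand uses $\mathcal E_a$ rather than $\mathbb R$.

Split $U_{h+1}$ into orthogonal pieces $U_{\mathcal B}$, where $\mathcal B$ is the set of depth-$h$ nodes with both children excited. Only sets with $|\mathcal B|\le k$ occur. Depth $h$ maps different pieces into orthogonal spaces. On piece $\mathcal B$, it acts as $\bigotimes_{a\in\mathcal B}S_a$ tensored with an isometry. In particular, it preserves the piece $\mathcal B=\emptyset$ exactly.

The space $\mathcal F_T$ contributes to a nonempty $\mathcal B$ only if two slots of $T$ lie under the same depth-$h$ node. For $|T|\le k$, this has probability at most $k^22^{-h}$. Given the assignment of slots, the lower maps do not increase expected squared norms. Thus
$$\mathbb E\sum_{\mathcal B\ne\emptyset}\|U_{\mathcal B}\|_F^2\le8sk^22^{-h}.$$
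The same bound with $h=H$ applies to the mass discarded at the leaves. By Markov's inequality, with probability $0.99$ these masses are at most $\mu_h$ for all $h\le H$.

**Error.** The leaves change the Gram matrix by at most $\mu_H\le\epsilon_*$. Now fix $h<H$ and condition on the lower levels. For each nonzero piece with $\mathcal B\ne\emptyset$, put
$$B_{\mathcal B}=U_{\mathcal B}^\top U_{\mathcal B}+\frac{\|U_{\mathcal B}\|_F^2}{r_h}I.$$
We have $\nu_{r_h}(U_{\mathcal B}B_{\mathcal B}^{-1/2})\le2$. By Lemma A.4, the change in the Gram matrix of this piece lies between $-2\epsilon_hB_{\mathcal B}$ and $2\epsilon_hB_{\mathcal B}$. Our choice of $\beta$ allows a union bound over all depths and the at most $(2^H+1)^k$ pieces at each depth.

Suppose that $\|U_{h+1}\|^2\le3$. Summing over the pieces gives
$$\|U_h^\top U_h-U_{h+1}^\top U_{h+1}\|\le2\epsilon_h\big(\min\{3,\mu_h\}+\mu_h/r_h\big)\le8\epsilon_*.$$
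By induction, the supposition holds at every depth, and the total change is at most $9\epsilon$.

Finally, $\mathbb E\|U_0\|_F^2\le8s$, so $\|U_0\|_F^2\le800s$ with probability $0.99$. The last TensorSRHT then adds error $O(\epsilon)$. This proves (3), and Lemma B.5 completes the proof. ∎

## E Proofs for the Applications

*Proof of Theorem 4.* Compute features for every factor with $\eta=\epsilon\min\{1,\lambda\}/(2n^2d)$. They have $\widetilde O(ndb)$ nonzeros in total. Their product kernel $K'$ is entrywise within $(1+\eta)^d-1\le2d\eta$ of $K$, so $\|K'-K\|\le\epsilon\lambda/n$. The function $t/(t+\lambda)$ is $1/\lambda$-Lipschitz for $t\ge0$, so Weyl's inequality gives $s_\lambda(K')\le s+\epsilon\le2s$. Apply Theorem 1 to $K'$. ∎

*Proof of Lemma 5.* A change of bandwidth only rescales the inputs.

The centered Gaussian process $\Xi$ with covariance $e^{-|x-y|}$ is Markov. Place the distinct inputs in a balanced search tree and reveal $\Xi$ from the root down. Then
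$$\Xi(x)=a\,\Xi(x_-)+b\,\Xi(x_+)+\sigma\xi_x,$$
where $x_\pm$ are the nearest revealed points on each side, when present, and $\xi_x$ is a fresh standard Gaussian. The points $x_\pm$ are ancestors of $x$, and the coefficients come from a system of size at most two. The expansion of $\Xi(x)$ in the variables $\xi$ is thus an exact feature vector with $O(\log n)$ nonzeros.

For the Gaussian kernel, let $L=C\log(1/\eta)$ and $h=L^{-1/2}$. Put $\psi_j(x)=(4h^2/\pi)^{1/4}e^{-2(x-jh)^2}$ for $j\in\mathbb Z$. Poisson summation gives
$$\sum_j\psi_j(x)\psi_j(y)=e^{-(x-y)^2}\big(1+O(e^{-\pi^2L/4})\big).$$
Keeping only the $O(L)$ coordinates with $|x-jh|\le\sqrt L$ adds error $O(e^{-L})$.

For a mixture, the moment condition places all but $\eta/3$ of the law of $T$ in $O(\log(1/\eta))$ dyadic intervals. For every $u\ge0$, the function $t\mapsto e^{-tu}$ is bounded by $1$ on the right half-plane. On a dyadic interval, its degree-$m$ Taylor polynomial at the midpoint therefore has error $O(3^{-m})$, uniformly in $u$.

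Gauss quadrature for the law of $T$, with $O(\log(1/\eta))$ nodes per interval, then has total error at most $\eta/3$ and nonnegative weights. Concatenate the Gaussian features at these nodes, each accurate to $\eta/3$ and scaled by the square root of its weight. ∎

*Proof of Theorem 6.* Compute $Z$, with $m=\widetilde O(\epsilon^{-2}s)$ rows. The spectral guarantee shows that $\widetilde x=(Z^\top Z+\lambda I)^{-1}y$ has relative error at most $\epsilon/(1-\epsilon)$ in the required norm. If $m\ge n$, we solve this system. Otherwise we solve $(ZZ^\top+\lambda I)z=Zy$ and use $\widetilde x=(y-Z^\top z)/\lambda$.

In either case the matrix is $B^\top B+\lambda I$, where $B\in\{Z,Z^\top\}$ has $r=\min\{m,n\}$ columns. Apply Lemma A.5(2), with constant accuracy, to an orthonormal basis of the range of $B$. It shows that $(SB)^\top SB+\lambda I$ is a constant-factor preconditioner, and this matrix can be formed and inverted in time $\widetilde O(nm+r^\omega)$.

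Preconditioned Richardson iteration reaches relative error $\epsilon/(1+\|Z\|^2/\lambda)$ in the norm of the system after $\widetilde O(1)$ steps, each costing $O(nm)$. In both cases this gives $\widetilde x$ to relative error $O(\epsilon)$. ∎
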